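\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator*{\argmin}{argmin}

\title{Nonsmooth Penalties Require Interaction:\\ The Round Complexity of Distributed Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
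When $m$ machines each hold $n$ observations in dimension $p$, gradient-enhanced methods such as CSL and CEASE fit a regularized model in about $\log m/\log(n/p)$ rounds of communication. This paper shows that the iterations cannot be avoided. We consider the Lasso and nonnegative least squares in the Gaussian linear model, with unknown design covariance and $n\gtrsim p$. We determine the minimax error of $T$-round protocols with $B$-bit messages, up to a polylogarithmic factor per round. Until the pooled accuracy is reached, the best possible contraction in one round is $\min\{\sqrt{p/n},\sqrt{p^3/(mnB)}\}$. The lower bound allows arbitrary messages, unlimited local computation and unlimited feedback. It covers every message length from a gradient to a full Hessian. Hence CEASE uses the optimal order of rounds whenever a round carries fewer than $p^2$ bits in total and $n\geq p\log p$. Under polynomial scaling we obtain the exact number of rounds. Ridge regression in the same model takes one round, so the need for interaction comes from the penalty, although every machine knows it.
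\end{abstract}

\section{Introduction}

Data that are spread over many sites often cannot be pooled. The sites must then fit a model by exchanging short messages, and every exchange requires them to synchronize. A basic question is how many rounds it takes to match the accuracy of the pooled analysis.

Upper bounds are well developed. Averaging local estimators takes one round and succeeds when the number $m$ of machines is small \citep{ZDW13}. For larger $m$, one can repeatedly minimize a local loss whose gradient has been replaced by the global one. This idea underlies DANE \citep{SSZ14}, the CSL method of \citet{JLY19} and the sparse learning method of \citet{WKSZ17}. \citet{FGW23} developed it into the CEASE estimators, which allow any convex penalty. In well-conditioned generalized linear models with $n$ observations per machine and $p$ variables, they obtained a contraction of about $\sqrt{p/n}$ per round. Statistical precision is therefore reached in about $\log m/\log(n/p)$ rounds.

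There is good reason to doubt that this count is optimal. For least squares, with or without a ridge penalty, one round suffices once $n$ slightly exceeds $p$, because nearly unbiased local estimators exist \citep{JKKNS18}. A penalty such as the $\ell_1$ norm is known to every machine, and in first-order optimization a known penalty of this kind adds nothing to the iteration count. Yet \citet{FGW23} noticed that the penalty seems to matter. Their improved bound for averaging local solutions needs it to be smooth, and averaging brought no visible gain in their experiment with the $\ell_1$ penalty. This could be a weakness of one algorithm or a property of the problem.

The published lower bounds that we know do not decide the matter. Those of \citet{ZDJW13} and \citet{BGMNW16} concern budgets of at most about $p$ bits per machine. \citet{DS18} showed that detecting a weak correlation can take order $p^2$ bits in total, however many rounds are used. The multi-round bounds of \citet{AS15} apply to adversarial local losses and to algorithms whose iterates lie in prescribed linear spans. Their bound for unrestricted algorithms covers one round. \citet{WBSS21} restrict the machines to stochastic gradient queries. None of these results excludes a two-round protocol for the Lasso in which each machine sends $p$ well-chosen numbers per round.

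We show that the difficulty belongs to the problem. Let $N=mn$, and let each machine send $B$ bits per round. For nonnegative least squares, and for the Lasso with $n^{-1/2}\le\lambda\le p^{-1/2}$, the minimax error after $T$ rounds is
\[
\sqrt{\frac pN}+\sqrt{\frac pn}\,\Big(\min\Big\{\frac pn,\ \frac{p^3}{NB}\Big\}\Big)^{T/2},
\]
up to a polylogarithmic factor per round. We also treat every smaller $\lambda$. The upper bound is a simple extension of CEASE and holds for general convex penalties. The main contribution is the lower bound, which holds for all protocols, with i.i.d.\ Gaussian data and a bounded condition number.

The proof embeds a deep random network with a periodic activation in the penalized solution. It then shows that a round of communication evaluates only one layer, as in pointer chasing \citep{NW93}. Several ingredients are borrowed:
\begin{itemize}
\item the rectangle property of protocols \citep{BJKS04};
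\item the fact that Gaussian noise hides rapidly oscillating functions \citep{MR07}, which is related to the difficulty of estimating nonsmooth functionals \citep{CL11};
\item the reformulation of complementarity problems as quadratic programs \citep{CPS92};
\item second-order concentration, in the spirit of \citet{BCG17}.
\end{itemize}
The new step lets each machine flag the units of the network on which it may have leaked information. For unflagged units, the likelihood of the whole transcript has a bounded extension to a complex strip. This keeps the leakage from being multiplied by $m$ in every round.

Section \ref{sec:setup} describes the model and the algorithm. Section \ref{sec:main} gives the minimax rates, and Section \ref{sec:lower} presents the two components of the lower bound. Section \ref{sec:disc} discusses what remains open. All proofs are in the appendices.

We write $[d]=\{1,\dots,d\}$, $x_+=\max\{x,0\}$ and $\ii=\sqrt{-1}$. The Euclidean and operator norms are both denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Scalar functions act on vectors entrywise, and $\one$ is a vector of ones. For a law $\mu$ on a Euclidean space, $\KL(\mu)$ is its relative entropy with respect to the standard Gaussian law. The letters $c,C$ denote positive constants that may change between lines. They, and the constants hidden in $\lesssim$ and $\asymp$, depend at most on the exponent $A$ in Assumption \ref{ass:size}.

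\section{The problem and the algorithm}\label{sec:setup}

\subsection{Problem setup}

Each of $m$ machines holds $n$ independent observations from the model
\begin{equation}\label{eq:model}
y=x^\top\theta^*+\varepsilon,\qquad x\sim N(0,\Sigma),\qquad \tfrac12I\preceq\Sigma\preceq2I,\qquad\|\theta^*\|\le2,
\end{equation}
where $\varepsilon\sim N(0,1)$ is independent of $x\in\R^p$. Both $\Sigma$ and $\theta^*$ are unknown. Let $f_k(\theta)$ be the average of $(y-x^\top\theta)^2/2$ on machine $k$, and let $\widehat\Sigma_k=\nabla^2f_k$. Denote their averages over machines by $f$ and $\widehat\Sigma$, and let $F=\E f$. For a known closed proper convex penalty $g$ that is minimized at the origin, define
\[
\widehat\theta=\argmin_\theta\{f(\theta)+g(\theta)\},\qquad \theta_g=\argmin_\theta\{F(\theta)+g(\theta)\}.
\]
With high probability $\|\widehat\theta-\theta_g\|\lesssim\sqrt{p/N}$. Computing $\widehat\theta$ to statistical precision, which is the goal of CEASE, is thus the same as estimating $\theta_g$ within $O(\sqrt{p/N})$.

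Our lower bound concerns two penalties. The \emph{Lasso} has $g(\theta)=\lambda\|\theta\|_1$ with $0<\lambda\le p^{-1/2}$. \emph{Nonnegative least squares} (NNLS) has $g=0$ on $[0,\infty)^p$ and $g=\infty$ elsewhere, so that $\theta_g$ is the best nonnegative linear predictor. For every penalty other than the Lasso we use the convention $\lambda=\infty$.

\begin{defn}
In a $(T,B)$-protocol, machine $1$ acts as the center. In each of $T$ rounds, machines $2,\dots,m$ simultaneously send $B$ bits each. A message may be any measurable function of the sender's data, the center's data, all earlier messages and shared randomness. The center then outputs an estimate $\widetilde\theta$. The minimax error $\cR_T$ is the infimum of all $r$ such that some $(T,B)$-protocol satisfies $\P(\|\widetilde\theta-\theta_g\|>r)\le1/4$ throughout the model \eqref{eq:model}.
\end{defn}

Feedback from the center is therefore free, and machines may reuse their data in every round.

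\begin{ass}\label{ass:size}
For a fixed $A>1$ and a sufficiently large $C_0=C_0(A)$, we have $m\ge2$, $p\ge C_0$, $n\ge C_0p$, $N\le p^A$ and $C_0\,p\log p\le B\le p^2$.
\end{ass}

\subsection{Gradient enhancement with pooled curvature}

For the squared loss, the CEASE iteration without averaging or a proximal term coincides with CSL. It reads
\begin{equation}\label{eq:update}
\theta_{t+1}=\argmin_\theta\Big\{\langle\nabla f(\theta_t),\theta\rangle+\tfrac12(\theta-\theta_t)^\top H(\theta-\theta_t)+g(\theta)\Big\}
\end{equation}
with $H=\widehat\Sigma_1$. When the total bandwidth exceeds $p^2$, the machines can improve $H$ by sending random entries of their Hessians. Compression of this kind is familiar from distributed Newton methods \citep{IQR21}.

\medskip
\noindent\textbf{Algorithm 1} (CEASE with pooled curvature).
\begin{itemize}
\item The center computes $\theta_0=\argmin\{f_1+g\}$.
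\item If $mB<p^2\log^3p$, set $H=\widehat\Sigma_1$. Otherwise each machine $k$ draws a list $\mathcal J_k$ of $B'\asymp B/\log p$ independent uniform positions in $[p]^2$. It sends these positions and the corresponding entries of $\widehat\Sigma_k$ in the first round. The center takes $H$ to be the symmetric part of
\[
\widehat\Sigma_1+\frac{p^2}{mB'}\sum_{k=2}^m\sum_{(i,j)\in\mathcal J_k}(\widehat\Sigma_k-\widehat\Sigma_1)_{ij}\,e_ie_j^\top .
\]
\item For $t=0,\dots,T-1$, the center broadcasts $\theta_t$, collects the gradients $\nabla f_k(\theta_t)$ and applies \eqref{eq:update}. The output is $\theta_T$.
\end{itemize}

Transmitted numbers are rounded to precision $N^{-3}$. For the Lasso with $\lambda<n^{-1/2}$ we change the first round. The machines send their local least squares estimators in place of gradients. The center takes their average $\bar\theta$ as $\theta_0$ and replaces $\nabla f(\theta_0)$ by zero.

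\section{Statistical analysis}\label{sec:main}

The results are expressed through an initial error and a contraction factor,
\[
r_0=\sqrt p\,\min\{\lambda,n^{-1/2}\},\qquad\delta=\min\Big\{\sqrt{\frac pn},\ \sqrt{\frac{p^3}{NB}}\Big\}.
\]

\subsection{Upper bounds}

\begin{thm}\label{thm:upper}
Let Assumption \ref{ass:size} hold, and put $\bar\delta=\min\{\sqrt{p/n},\,\delta\log^{3/2}p\}$. For every penalty $g$ as above and every $T\ge1$, Algorithm 1 gives
\[
\cR_T\le C\sqrt{p/N}+Cr_0(C\bar\delta)^T .
\]
\end{thm}

When $H=\widehat\Sigma_1$, this is essentially the guarantee of \citet{FGW23}. It is far from optimal for a quadratic penalty. The next statement is known in substance \citep{JKKNS18}, and we include it for comparison.

\begin{prop}\label{prop:ridge}
Let Assumption \ref{ass:size} hold, with $n\ge Cp\log N$. If $g(\theta)=\eta\|\theta\|^2/2$ for some $\eta\ge0$, then $\cR_1\le C\sqrt{p/N}$.
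\end{prop}

\subsection{Lower bounds and the number of rounds}

Our main result shows that no such improvement exists for the Lasso or NNLS.

\begin{thm}\label{thm:lower}
Let Assumption \ref{ass:size} hold. For the Lasso and for NNLS, and for every $T\ge1$,
\[
\cR_T\ \ge\ \max\Big\{c\sqrt{\frac pN},\ \ \frac{r_0\,\delta^T}{(\log p)^{13(T+1)}}\Big\}.
\]
\end{thm}

Theorems \ref{thm:upper} and \ref{thm:lower} agree in their dependence on $n$, $m$, $p$, $B$ and $\lambda$, up to a polylogarithmic factor per round. Averaging, debiasing, momentum, quasi-Newton updates and sketching are all $(T,B)$-protocols, so none of them can improve the exponent. The upper bound holds for general $g$. In this sense the nonnegativity constraint is already as hard as any convex penalty.

Fix a sufficiently large constant $C_*$. Let $T^*$ be the least $T\ge1$ with $\cR_T\le C_*\sqrt{p/N}$.

\begin{cor}\label{cor:rounds}
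Consider the Lasso or NNLS under Assumption \ref{ass:size}, with $p\to\infty$.
\begin{itemize}
\item[(a)] If $n\ge p\log p$, $mB\le p^2$ and $\lambda\ge N^{-1/2}$, then
\[
T^*\asymp1+\frac{\log\min\{m,N\lambda^2\}}{\log(n/p)} .
\]
\item[(b)] Let $n=p^{1+a+o(1)}$, $m=p^{b+o(1)}$, $B=p^{1+\beta+o(1)}$ and $\lambda\ge n^{-1/2}$, where $a,b>0$ and $0\le\beta\le1$ are fixed. If the ratio below is not an integer, then for all large $p$
\[
T^*=\Big\lceil\frac{b}{a+(b+\beta-1)_+}\Big\rceil .
\]
\end{itemize}
\end{cor}

For example, take $n=p^{1.1}$, $m=p^{0.95}$ and $B=p\log^2p$. For large $p$, ridge regression needs one round, while NNLS needs exactly ten, and the plain iteration \eqref{eq:update} achieves ten. Part (b) also shows that longer messages save no rounds until $mB$ reaches about $p^2$.

Part (a) describes the role of the penalty level. If $\lambda\asymp N^{-1/2}$, the Lasso is within statistical precision of least squares, and one round suffices. Interaction becomes necessary as the penalty moves the solution well beyond that precision.

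\section{Lower bound analysis}\label{sec:lower}

\subsection{Evaluating a network from noisy weights}

Let $\phi$ be the triangle wave that equals $(-1)^j$ at $j\pi/\omega$, $j\in\mathbb Z$, and is linear in between. Its Fourier series is
\begin{equation}\label{eq:fourier}
\phi(x)=\sum_{j\in\mathbb Z,\ j\text{ odd}}\frac4{\pi^2j^2}\,e^{\ii j\omega x},
\end{equation}
and the coefficients sum to one. Let $L=T+1$. Let $W_1,\dots,W_L$ be independent $d\times d$ matrices with independent $N(0,1)$ entries. Define
\[
s_0=d^{-1/2}\one,\qquad h_j=W_js_{j-1},\qquad s_j=d^{-1/2}\phi(h_j),\qquad j\in[L].
\]
In the \emph{network problem}, the machines receive conditionally independent observations
\[
Z_k\sim N\big(\Theta,(L+1)I\big),\qquad\Theta=(\gamma_1W_1,\dots,\gamma_LW_L)\in\R^{Ld^2},
\]
and the center must estimate $s_L$.

\begin{thm}\label{thm:network}
There are universal constants $c_1,C_1>0$ with the following property. Let $m\ge2$ and $\ell=\log(md)$. Suppose that $L\le\ell$, $d\ge C_1\ell$, $B\ge d$, $\omega\ge C_1\ell^2$ and
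\[
0<\gamma_1\le\frac{c_1}\ell,\qquad0<\gamma_2=\dots=\gamma_L\le\frac{c_1}{\ell}\min\Big\{1,\frac d{\sqrt{mB}}\Big\}.
\]
Then the output $\widetilde s$ of every $(T,B)$-protocol satisfies $\P(\|\widetilde s-s_L\|\ge1/16)\ge1/2$.
\end{thm}

Here is the idea. Even when $s_{t-1}$ is known, one machine sees $h_t$ through noise much wider than the period of $\phi$. It cannot predict $s_t$, so it does not know which projection of $W_{t+1}$ to report. However, the machines can jointly learn a few rows of each matrix, and hence a few coordinates of $s_t$. A bound on mutual information alone would let each machine exploit this leak separately, at a loss of a factor $m$ per round. Our proof has the machines flag the affected rows. The remaining coordinates yield a sign vector $v_t$ that is correlated with $s_t$ but looks random to any single machine. This in turn implies that few rows are flagged in the next layer.

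\subsection{From networks to penalized regression}\label{sec:embed}

Let $R>0$ be a zero of $\phi$. The function that equals $\phi$ on $[-R,R]$ and zero elsewhere is even, continuous and piecewise linear. Let $\kappa_1,\dots,\kappa_K$ be its knots, and let $2\varrho_i$ be the jump of its slope at $\kappa_i$. Then
\begin{equation}\label{eq:knots}
\phi(x)=\sum_{i=1}^K\varrho_i|x-\kappa_i|\quad(|x|\le R),\qquad\sum_i\varrho_i=\sum_i\kappa_i=0,\qquad|\varrho_i|\le\omega .
\end{equation}
Index $\R^{LdK}$ by $(j,l,i)\in[L]\times[d]\times[K]$, and fix $\alpha,\epsilon>0$. Let $M$ be the block matrix whose only nonzero blocks are
\[
M_{j,j-1}=\epsilon\,d^{-1/2}\,W_j\otimes(\one\varrho^\top),\qquad2\le j\le L.
\]
Define the vector $b$ by $b_{1,l,i}=\alpha(h_{1,l}-\kappa_i)$ and $b_{j,l,i}=-\alpha\epsilon^{j-1}\kappa_i$ for $j\ge2$.

Write $\theta=(\theta^+,\theta^-)\in\R^{2LdK}$, and introduce the orthonormal coordinates $\theta^{\rm d}=(\theta^+-\theta^-)/\sqrt2$ and $\theta^{\rm s}=(\theta^++\theta^-)/\sqrt2$. In the coordinates $(\theta^{\rm d},\theta^{\rm s})$, set
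\begin{equation}\label{eq:instance}
\Sigma=\begin{pmatrix}I&-2M\\-2M^\top&I+2M^\top M\end{pmatrix},\qquad\theta^*=\begin{pmatrix}2b\\\sqrt2\,\lambda_0\one\end{pmatrix},
\end{equation}
where $\lambda_0=\lambda$ for the Lasso and $\lambda_0=0$ for NNLS. The penalty acts on the original coordinates $(\theta^+,\theta^-)$.

\begin{lem}\label{lem:embed}
Suppose that $\|M\|\le1/8$, $2\alpha R\le\lambda$, and $|h_{j,l}|\le R$ for all $j,l$. Then $\frac12I\preceq\Sigma\preceq2I$, and for both penalties $\theta_g$ is given by
\[
\theta^{\rm d}_{j,l,i}=\alpha\epsilon^{j-1}(h_{j,l}-\kappa_i),\qquad\theta^{\rm s}=|\theta^{\rm d}| .
\]
\end{lem}

The penalized solution thus contains every layer of the network, with layer $j$ at scale $\alpha\epsilon^{j-1}$. To prove Theorem \ref{thm:lower}, we show that a machine can turn $Z_k$ into $n$ observations from \eqref{eq:instance} when $\epsilon$ is slightly below $\delta$.

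\section{Discussions}\label{sec:disc}

We have determined how accuracy, message length and the number of rounds trade off for the Lasso and NNLS. A known nonsmooth penalty turns a one-round problem into one that needs as many rounds as CEASE uses.

The results have three limitations. First, we have not optimized the logarithmic factors, and they matter when $n\asymp p$. In that regime, with $m$ a power of $p$, $mB\le p^2$ and $\lambda\ge n^{-1/2}$, our bounds place $T^*$ between the orders $\log m/\log\log p$ and $\log m$. Second, the lower bound is a worst case over $\Sigma$ and $\theta^*$. Its instances have coordinates close to the corner of the penalty at many scales, and faster convergence may be possible under a margin condition. Third, the theorems concern the penalized target $\theta_g$. The unpenalized coefficient $\theta^*$ can be estimated in one round in our model.

It would also be of interest to find the round complexity of penalties that are differentiable but only finitely smooth.

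\appendix
\section*{Appendices}

Appendix \ref{app:proofs} contains the proofs. Appendix \ref{app:tech} collects the standard facts that we cite and proves one Gaussian estimate.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

Use Lemma \ref{lem:standard}(iii), scalar Gaussian and Bernstein tail bounds, and a union bound over $m\le p^A$ machines. With probability at least $0.9$, for all $k$,
\begin{gather*}
\|\widehat\Sigma_k-\Sigma\|+\|\nabla f_k(\theta^*)\|\lesssim\sqrt{p/n},\qquad\max_{i,j}|(\widehat\Sigma_k-\widehat\Sigma_1)_{ij}|\le\Delta:=C\sqrt{\log p/n},\\
\|\widehat\Sigma-\Sigma\|+\|\nabla f(\theta^*)\|+\|\bar\theta-\theta^*\|\lesssim\sqrt{p/N}.
\end{gather*}
For the last term, note that given the designs, $\bar\theta-\theta^*$ is centered Gaussian with covariance $(mN)^{-1}\sum_k\widehat\Sigma_k^{-1}$.

If entries are sampled, then $H$ has conditional mean $\widehat\Sigma$ given the data. Apply Lemma \ref{lem:standard}(iv) with $U=2p^2\Delta/(mB')$ and $V=p^3\Delta^2/(mB')$. It gives $\|H-\widehat\Sigma\|\lesssim\sqrt{p^3\log^3p/(NB)}$ with probability at least $0.99$. In both cases of the algorithm, therefore, $\|H-\widehat\Sigma\|\le C\bar\delta\le1/8$, and $H,\widehat\Sigma,\widehat\Sigma_1\succeq I/4$.

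For $H\succeq I/4$, let $S_H(z)$ minimize $\frac12\theta^\top H\theta-z^\top\theta+g(\theta)$. By strong convexity $S_H$ is $4$-Lipschitz, and $S_H(0)=0$. Hence $\|\theta_g\|=\|S_\Sigma(\Sigma\theta^*)\|\lesssim1$. Comparing optimality conditions gives
\[
\|\widehat\theta-\theta_g\|\le4\|\nabla f(\theta_g)-\nabla F(\theta_g)\|\lesssim\sqrt{p/N}.
\]
In the same way, the local minimizer is within $C\sqrt{p/n}$ of $\theta_g$. For the Lasso we have $\|\nabla f(\widehat\theta)\|\le\lambda\sqrt p$ and $\|\nabla f(\bar\theta)\|\lesssim\sqrt{p/N}$. With either initialization, $\|\theta_0-\widehat\theta\|\lesssim r_0+\sqrt{p/N}$.

Let $z_t$ be the vector that the center uses for $\nabla f(\theta_t)$. Its error is at most $C\sqrt{p/N}$. Since $\theta_{t+1}=S_H(H\theta_t-z_t)$ and $\widehat\theta=S_H(H\widehat\theta-\nabla f(\widehat\theta))$,
\[
\|\theta_{t+1}-\widehat\theta\|\le4\|H-\widehat\Sigma\|\,\|\theta_t-\widehat\theta\|+C\sqrt{p/N}.
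\]
Iterating proves the bound. On the events above all transmitted values are bounded by a constant, so each takes $O(\log p)$ bits. Rounding changes $H$ by at most $p^2N^{-3}\le\bar\delta$. \qed

\subsection{Proof of Proposition \ref{prop:ridge}}

Let $J=\lceil2\log N\rceil$. Each machine forms $2J$ disjoint batches of size $\lfloor n/(2J)\rfloor$. Starting from zero, it takes one gradient step of size $1/(2+\eta)$ on the penalized loss of each batch. The errors $e_i$ relative to $\theta_g$ satisfy
\[
e_i=\frac{2I-\Sigma}{2+\eta}\,e_{i-1}+\zeta_i .
\]
The matrix has norm at most $3/4$. The $\zeta_i$ are martingale differences with $\E\|\zeta_i\|^2\lesssim(Jp/n)(1+\E\|e_{i-1}\|^2)$. Since $Jp/n$ is small, induction gives $\E\|e_i\|^2\lesssim1$.

The average of $e_{J+1},\dots,e_{2J}$ is the sum of a deterministic vector of norm $O((3/4)^J)=O(N^{-1/2})$ and a term $J^{-1}\sum_iD_i\zeta_i$, with deterministic $\|D_i\|\le4$. The latter has mean zero and second moment $O(p/n)$. Each machine sends the average of its last $J$ iterates, and the average over machines has mean squared error $O(p/N)$. By Markov's inequality, all entries are at most $N$ in magnitude with probability $1-O(1/N)$. So $O(\log p)$ bits per entry suffice. \qed

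\subsection{Proof of Theorem \ref{thm:network}}

All constants in this proof are universal. By conditioning on its randomness, we may assume that the protocol is deterministic. We run it inside a larger random experiment, which leaves its messages and output unchanged.

\paragraph{The augmented experiment.}
For $k\ge2$, generate the observation of machine $k$ in stages:
\[
Y_k^{L+1}=\Theta,\qquad Y_k^{t-1}=Y_k^t+G_k^t\quad(t=L+1,\dots,1),\qquad Z_k=Y_k^0,
\]
where the $G_k^t$ are independent standard Gaussian arrays. The \emph{private variables} of machine $k$ are $Y_k^0,\dots,Y_k^L$ and a supply of independent coins.

Add an $L$th round with empty messages. In round $t\in[L]$, the \emph{output} of machine $k\geq2$ consists of its message and a set of \emph{flagged} rows in $[d]$, defined below. After the round, $W_t$ is made public. A public vector $v_t\in\{\pm d^{-1/2}\}^d$ is then drawn using fresh uniform variables. Its coordinates are conditionally independent, with
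\begin{equation}\label{eq:witness}
\E[v_{t,l}\mid\text{everything drawn so far}]=s_{t,l}\,1\{\text{no machine flags $l$ in round }t\}.
\end{equation}
Put $v_0=s_0$. The \emph{history} $\cH_t$ consists of $Z_1$, the matrices $W_1,\dots,W_t$, the vectors $v_0,\dots,v_t$, and all outputs of rounds $1,\dots,t$. Let $\cF_{t,k}$ be the $\sigma$-field generated by $\cH_{t-1}$ and the private variables of machine $k$. Define
\[
E_t=\{\langle v_j,s_j\rangle\ge1/8\text{ for all }0\le j\le t\},
\]
so that $E_{-1}$ and $E_0$ are certain events.

\paragraph{The flags.}
The flags of round $t$ will depend only on $\cH_{t-1}$, $Y_k^t$, $Y_k^{t-1}$ and fresh coins. Fix $t$ and $k$, and abbreviate
\[
Y=Y_k^t,\qquad G=G_k^t,\qquad X=Y+G,\qquad\gamma=\gamma_t .
\]
For $x\in\R^{Ld^2}$, let $x_{[l]}\in\R^d$ be row $l$ of block $t$. Let $u_l$ be the array that has $\gamma v_{t-1}$ in this row and zeros elsewhere. Thus $\|u_l\|=\gamma$.

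Given a value of $\cH_{t-1}$, imagine presenting machine $k$ with the recorded histories. Let $a(x)$ be the probability, conditional on $X=x$, that it produces its recorded outputs in rounds $1,\dots,t-1$. Those outputs use only $Y_k^0,\dots,Y_k^{t-1}$ and coins. Hence $a$ has no further dependence on $\Theta$ or $Y$. Put
\[
a_l(x)=a(x)\,1\{|\langle u_l,x\rangle|\le1/2\}.
\]
For a bounded function $a$, write $Pa(y)=\E\,a(y+G_0)$, where $G_0$ is standard Gaussian. This function is entire, and for real $y,u$
\begin{equation}\label{eq:cont}
Pa(y+\ii u)=e^{\|u\|^2/2}\,\E\big[e^{\ii\langle u,G_0\rangle}a(y+G_0)\big].
\end{equation}
On $\R^d$ define the weights
\begin{equation}\label{eq:rho}
\rho_0(x)=1-\frac{\gamma^2}2\Big(\frac{\|x\|^2}d-1\Big),\qquad\rho(x)=\max\{|\rho_0(x)|,2/3\},
\end{equation}
and let $\bar P_la(y)=\E[\rho((G_0)_{[l]})\,a(y+G_0)]$.

The machine flags row $l$ if $|\langle u_l,X\rangle|>1/2$. We call this a \emph{tail flag}. Otherwise it flags $l$, using a fresh coin, with probability
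\begin{equation}\label{eq:beta}
\beta_l(Y)=\frac{2\big(|Pa_l(Y+\ii u_l)|-\bar P_la(Y)\big)_+}{Pa_l(Y)},
\end{equation}
where $0/0=0$. Since $\gamma\le1/2$, we have $\beta_l\le2(e^{\gamma^2/2}-2/3)\le1$.

The proof rests on three lemmas. The first bounds the complex extension of one machine's likelihood. It is essential that the weight in the bound does not depend on the history.

\begin{lem}\label{lem:one}
Fix a value of $\cH_{t-1}$, a set $S\subseteq[d]$ and $l\in S$. Let $q(\Theta)$ be the probability, given $\Theta$, that the machine produces its recorded outputs and flags no row of $S$ in round $t$. Then $q$ is entire, and for all real $\Theta$
\[
|q(\Theta\pm\ii u_l)|\le\E_\Theta\big[(\rho(G_{[l]})+3\epsilon_0)\,a(X)\big],\qquad\epsilon_0=2e^{-1/(16\gamma^2)}.
\]
\end{lem}

\begin{proof}
Given $\Theta$, we have $Y\sim N(\Theta,\sigma^2I)$ with $\sigma^2=L+1-t\ge1$. Write $J=Pa_l(Y)$. Conditioning on $Y$ shows that $q(\Theta)=\E[J(1-\beta(Y))]$ for a function $\beta$ that is free of $\Theta$ and satisfies $\beta_l\le\beta\le1$. Thus $q$ is entire, and
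\[
|q(\Theta\pm\ii u_l)|=e^{\gamma^2/(2\sigma^2)}\big|\E[e^{\ii\xi}J(1-\beta)]\big|,\qquad\xi=\frac{\langle u_l,Y-\Theta\rangle}{\sigma^2}+\frac{\langle u_l,\Theta\rangle}{1+\sigma^2}.
\]
The second term of $\xi$ is a constant and does not affect the modulus.

Regressing $Y$ on $X$ gives $\xi=\langle u_l,X\rangle/(1+\sigma^2)+\xi'$. Here $\xi'$ is centered Gaussian, independent of $X$, with variance at most $\gamma^2/2$. Wherever $a_l(X)>0$, the first term is at most $1/4$ in magnitude. Therefore
\begin{equation}\label{eq:tail}
\E[J;|\xi|>1/2]\le\E[a_l(X);|\xi'|>1/4]\le\epsilon_0\,\E a(X).
\end{equation}

The number $I_0=\E[e^{\ii\xi}J(1-\beta);|\xi|\le1/2]$ has an argument $\vartheta\in[-1/2,1/2]$. On $\{|\xi|\le1/2\}$ we have $\cos(\xi-\vartheta)\ge\cos1\ge1/2$. With \eqref{eq:tail}, this gives
\begin{align*}
|I_0|&\le\E\big[J\cos(\xi-\vartheta)-\tfrac12J\beta;\ |\xi|\le1/2\big]\\
&\le|\E[e^{\ii\xi}J]|-\tfrac12\E[J\beta_l]+\tfrac32\epsilon_0\,\E a(X).
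\end{align*}
The region $\{|\xi|>1/2\}$ adds at most $\epsilon_0\E a(X)$ to the modulus.

The function $\Theta\mapsto\E_\Theta Pa_l(Y)$ can be continued either through the density of $Y$ or through $Pa_l$. Hence $e^{\gamma^2/(2\sigma^2)}|\E[e^{\ii\xi}J]|=|\E Pa_l(Y+\ii u_l)|$. Since $1\le e^{\gamma^2/(2\sigma^2)}\le6/5$,
\[
|q(\Theta\pm\ii u_l)|\le\E\big[|Pa_l(Y+\ii u_l)|-\tfrac12J\beta_l(Y)\big]+3\epsilon_0\,\E a(X).
\]
By \eqref{eq:beta}, the expression in brackets is at most $\bar P_la(Y)$.
\end{proof}

For $S\subseteq[d]$, let $\chi_S(v)=\prod_{l\in S}(\sqrt d\,v_l)$. The second lemma says that $v_t$ looks uniform to each machine.

\begin{lem}\label{lem:bias}
For $t\in[L]$, $k\ge2$ and nonempty $S\subseteq[d]$,
\[
\E\Big[1_{E_{t-1}}\big|\E[\chi_S(v_t)\mid\cF_{t,k}]\big|\Big]\le e^{2-\omega/8}.
\]
\end{lem}

\begin{proof}
Let $\Psi$ be $\cF_{t,k}$-measurable with $|\Psi|\le1_{E_{t-1}}$. It suffices to bound $|\E[\Psi\chi_S(v_t)]|$. By \eqref{eq:witness}, we may replace $\chi_S(v_t)$ by $\prod_{l\in S}\phi(h_{t,l})$ times the indicator that no row of $S$ is flagged in round $t$.

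Fix $l\in S$, and let $w$ be row $l$ of $W_t$. Condition on all other entries of $W_1,\dots,W_L$, and on the uniform variables used to draw $v_1,\dots,v_{t-1}$. Let $\zeta$ collect $Z_1$ and the private variables of machine $k$. Let $p_w(\zeta)$ be its density relative to its law $\nu$ at $w=0$. Let $o$ range over the possible outputs of the machines $j\notin\{1,k\}$ in rounds $1,\dots,t-1$.

The pair $(\zeta,o)$ determines $\cH_{t-1}$. It therefore determines $\Psi$, the vector $v=v_{t-1}$ and the round-$t$ flags of machine $k$. The machines are independent given $\Theta$. So the conditional expectation equals
\[
\int\nu(d\zeta)\sum_o\Psi'(\zeta,o)\int_{\R^d}\phi(\langle w,s_{t-1}\rangle)\,\mathsf n(w)\,p_w(\zeta)\prod_{j\notin\{1,k\}}q_j(w)\,dw .
\]
Here $\mathsf n$ is the standard Gaussian density, and $q_j$ is the function of Lemma \ref{lem:one} for machine $j$ and this history. The factor $\Psi'$ absorbs $\Psi$, the flag indicator of machine $k$, and $\phi(h_{t,l'})$ for $l'\in S\setminus\{l\}$. It is free of $w$, is bounded by one, and vanishes unless $\langle v,s_{t-1}\rangle\ge1/8$.

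Expand $\phi$ by \eqref{eq:fourier}. In each term, shift the contour from $w$ to $w\pm\ii v$, with the sign of the frequency. This is allowed because the integrand is entire and has Gaussian decay on horizontal strips. The exponential then has modulus at most $e^{-\omega/8}$. Also,
\[
|\mathsf n(w\pm\ii v)|=e^{1/2}\mathsf n(w),\qquad|p_{w\pm\ii v}(\zeta)|\le e^{\gamma^2}p_w(\zeta).
\]
The shift moves $\Theta$ by $\pm\ii u_l$. By Lemma \ref{lem:one},
\[
|q_j(w\pm\ii v)|\le\E_w\big[\rho((G_j^t)_{[l]})+3\epsilon_0;\ \text{machine $j$ produces its outputs recorded in }o\big].
\]
For fixed $\zeta$, every realization of the private variables of the machines $j$ is consistent with exactly one $o$. Using independence and Lemma \ref{lem:cf}(a),
\[
\sum_o\prod_j|q_j(w\pm\ii v)|\le\big(1+Ce^{-1/(16\gamma^2)}\big)^m\le e,
\]
because $\gamma\le c_1/\ell$. Integrating over $\zeta$ and $w$ gives the bound $e^{-\omega/8+3/2+\gamma^2}\le e^{2-\omega/8}$.
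\end{proof}

Let $r=\lceil\ell\rceil\ge2$. Call a law on $\{\pm d^{-1/2}\}^d$ \emph{spread} if every real polynomial of degree at most $r$ has second moment at most twice its second moment under the uniform law. Expand such a polynomial in the characters $\chi_S$, and bound their Gram matrix by its row sums. This shows that a law is spread whenever $\sum_{1\le|S|\le2r}|\E\chi_S|\le1$. Lemma \ref{lem:bias} and Markov's inequality now give
\begin{equation}\label{eq:spread}
\P\big(E_{t-1},\ \text{the law of $v_t$ given $\cF_{t,k}$ is not spread}\big)\le(d+1)^{2r}e^{2-\omega/8}\le\frac1{md}.
\end{equation}

\begin{lem}\label{lem:flags}
Let $D_t$ be the number of rows flagged by some machine in round $t\in[L]$. Then
\[
\E[D_t;E_{t-2}]\le C+C\gamma_2^2\,mLB/d .
\]
\end{lem}

\begin{proof}
Fix $k$. Let $\mu$ be the law with density $x\mapsto a(Y+x)/Pa(Y)$ relative to the standard Gaussian law. Let $\mu_l$ be its marginal on row $l$ of block $t$.

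Condition on $Y$, on $W_1,\dots,W_L$, on the variables of all other machines, and on the uniform variables used for the $v_j$. Then $\cH_{t-1}$ is a function of the first $t-1$ outputs of machine $k$. A given string of outputs occurs with probability $Pa(Y)$, where $a$ is the function belonging to that string. Given the string, $G$ has law $\mu$. In particular, $G$ has law $\mu$ given $(\cH_{t-1},Y)$.

There are at most $2^{L(B+d)}$ strings, so the entropy of the string is at most $2LB$. Since $a\le1$, Lemma \ref{lem:standard}(i) gives
\begin{equation}\label{eq:budget}
\E\sum_{l=1}^d\KL(\mu_l)\le\E\,\KL(\mu)\le\E\log\frac1{Pa(Y)}\le2LB .
\end{equation}

Define
\[
\Phi_l(v)=e^{\gamma^2/2}\int e^{\ii\gamma\langle v,x\rangle}\mu_l(dx),\qquad\bar\Phi_l=\int\rho\,d\mu_l .
\]
Given $(\cH_{t-1},Y)$, a tail flag on $l$ has probability $\tau_l=1-Pa_l(Y)/Pa(Y)$. The other kind of flag has probability $(1-\tau_l)\beta_l(Y)$. By \eqref{eq:cont}, the ratio $Pa_l(Y+\ii u_l)/Pa(Y)$ is within $e^{\gamma^2/2}\tau_l$ of $\Phi_l(v_{t-1})$. The conditional probability that machine $k$ flags $l$ is therefore at most
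\begin{equation}\label{eq:flagprob}
4\tau_l+2\big(|\Phi_l(v_{t-1})|-\bar\Phi_l\big)_+ .
\end{equation}

Let $t\ge2$. The function $a$ depends only on $\cH_{t-2}$ and the outputs of machine $k$. Hence $\mu_l$ is $\cF_{t-1,k}$-measurable, and so is $X$. On $E_{t-2}$, the law of $v_{t-1}$ given $\cF_{t-1,k}$ is spread, except on the event bounded in \eqref{eq:spread}. The row $X_{[l]}$ has independent centered Gaussian entries of variance at most $L+2$. Markov's inequality with the moment of order $2r$ gives
\[
\E[\tau_l;E_{t-2}]\le\frac1{md}+2\big(8\gamma^2r(L+2)\big)^r\le\frac3{md},
\]
when $c_1$ is small. By Lemma \ref{lem:cf}(b), the second term of \eqref{eq:flagprob} has expectation on $E_{t-2}$ at most
\[
\frac1{md}+\frac{C\gamma_2^2}{d}\big(1+\E\,\KL(\mu_l)\big).
\]
Sum over $l$ and $k$, and use \eqref{eq:budget} and $B\ge d$.

For $t=1$ we have $a\equiv1$. Then $\Phi_l=1\le\bar\Phi_l$, so the second term of \eqref{eq:flagprob} vanishes. Since $v_0$ is fixed, $\langle v_0,X_{[l]}\rangle$ is Gaussian and the same bound on $\E\tau_l$ holds.
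\end{proof}

We now finish the proof of the theorem. Given $W_1,\dots,W_{t-1}$, the entries of $h_t$ are i.i.d.\ $N(0,\|s_{t-1}\|^2)$. The mean of $\phi^2$ over a period is $1/3$. So if $\|s_{t-1}\|\ge1/2$ and $C_1$ is large, each $\phi(h_{t,l})^2$ has conditional mean at least $0.3$. By Chebyshev's inequality, $\|s_t\|^2\ge1/4$ for all $t\le L$, except with probability $CL/d$.

By \eqref{eq:witness}, $\langle v_t,s_t\rangle$ has conditional mean at least $\|s_t\|^2-D_t/d$ and conditional variance at most $1/d$. If $\|s_t\|^2\ge1/4$ and $D_t\le d/16$, it is below $1/8$ with probability at most $256/d$. Lemma \ref{lem:flags} gives
\[
\P(E_L^c)\le\frac{CL}d+\frac{16}d\sum_{t=1}^L\E[D_t;E_{t-2}]\le\frac{CL}d+\frac{C\gamma_2^2mL^2B}{d^2}\le\frac C{C_1}+Cc_1^2 .
\]

Projecting onto the unit ball does not increase the error, so assume $\|\widetilde s\|\le1$. The output $\widetilde s$ is a function of $\cH_{L-1}$. By \eqref{eq:spread} with $t=L$ and $k=2$, and by Chebyshev's inequality,
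\[
\P\big(E_{L-1},\ |\langle\widetilde s,v_L\rangle|>1/16\big)\le C/d .
\]
Outside this event and $E_L^c$, we have $\|\widetilde s-s_L\|\ge\langle s_L-\widetilde s,v_L\rangle\ge1/16$. Taking $C_1$ large and $c_1$ small completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:embed}}

We have $\|\Sigma-I\|\le2\|M\|+2\|M\|^2\le1/2$. The zero sums in \eqref{eq:knots} give $M\one=0$ and $M^\top b=0$, so $\Sigma\theta^*=\theta^*$. Define
\[
Q(\theta)=\|\theta^{\rm d}-M\theta^{\rm s}-b\|^2+\langle\theta^+,\theta^-\rangle .
\]
Expand this using $2\langle\theta^+,\theta^-\rangle=\|\theta^{\rm s}\|^2-\|\theta^{\rm d}\|^2$. Up to an additive constant,
\[
F(\theta)=Q(\theta)-\lambda_0\langle\one,\theta^++\theta^-\rangle .
\]
Let $\theta$ be the point in the statement. By \eqref{eq:knots},
\begin{equation}\label{eq:readout}
\sum_i\varrho_i\theta^{\rm s}_{j,l,i}=\alpha\epsilon^{j-1}\sqrt d\,s_{j,l},
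\end{equation}
and hence $\theta^{\rm d}=M\theta^{\rm s}+b$. In the original coordinates, therefore, $\nabla Q(\theta)=(\theta^-,\theta^+)$.

Since $\theta^{\rm s}=|\theta^{\rm d}|$, the vectors $\theta^+$ and $\theta^-$ are nonnegative with disjoint supports. Their entries are at most $2\sqrt2\,\alpha R\le2\lambda$. So $\nabla Q(\theta)$ vanishes on the support of $\theta$ and lies in $[0,2\lambda]$ elsewhere. For NNLS these are the optimality conditions. For the Lasso they say that $-\nabla F(\theta)=\lambda\one-\nabla Q(\theta)$ belongs to $\lambda\,\partial\|\theta\|_1$. The minimizer is unique because $\Sigma\succ0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

For the first term, take $\Sigma=I$ and $\theta^*=\lambda_0\one+z$ with $z\in\{0,cN^{-1/2}\}^p$. Then $\theta_g=z$. Fano's inequality over a Varshamov--Gilbert packing gives $\cR_T\ge c\sqrt{p/N}$, even with pooled data. If $T>\log m$, this term dominates the second. Assume from now on that $T\le\log m$.

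\paragraph{Parameters.}
Write $\Lambda=\log p$. Take $\omega=C_1A^2\Lambda^2$, and let $R$ be the first zero of $\phi$ beyond $2\sqrt\Lambda$. Then $K\asymp\Lambda^{5/2}$ and $\|\varrho\|^2\lesssim\Lambda^{13/2}$. Set
\[
d=\Big\lfloor\frac p{2KL}\Big\rfloor\gtrsim\frac p{\Lambda^{7/2}},\qquad\epsilon=\frac\delta{\Lambda^{13}},\qquad\alpha=\frac{\min\{\lambda,n^{-1/2}\}}{\Lambda^4}.
\]
We have $L\le\ell\le A\Lambda$, so Theorem \ref{thm:network} applies. Take the largest $\gamma_1,\gamma_2$ that it allows. Then
\[
\gamma_1\gtrsim\Lambda^{-1},\qquad\gamma_2\gtrsim\Lambda^{-9/2}\,\delta\sqrt{n/p}.
\]
Extend \eqref{eq:instance} to dimension $p$ by independent standard Gaussian covariates with zero coefficients.

With probability $1-o(1)$ over the weights, $\|W_j\|\le3\sqrt d$ and $|h_{j,l}|\le R$ for all $j,l$. Fix such weights. Then
\[
\|M\|\le3\epsilon\sqrt K\|\varrho\|\le1/8,\qquad2\alpha R\le\lambda,\qquad\|\theta^*\|\le4\alpha R\sqrt p+1\le2 .
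\]
The instance thus belongs to the model \eqref{eq:model}, and Lemma \ref{lem:embed} applies. We show that each machine can simulate its regression data from $Z_k$.

\paragraph{Noisy multiplication.}
Let $J=\lceil\log N\rceil$ and $J'=2J+2$. The machine draws standard Gaussian arrays $U_1,\dots,U_{J'}$ with average $\bar U$. Given the weights, the arrays $Z_k+\sqrt{J'(L+1)}\,(U_i-\bar U)$ are independent with law $N(\Theta,J'(L+1)I)$.

Put $M'=4M$ and $\sigma_0^2=1/(8J)$. Let $\Xi$ be a matrix with $n$ columns and $\|\Xi\|^2\le Cn$. Using a fresh copy, the machine forms the unbiased plug-in estimate of $M'$ and multiplies it by $\Xi$. Given $\Xi$, the error is a centered Gaussian array with known covariance. The operator norm of this covariance is at most
\[
\frac{16\epsilon^2J'(L+1)K\|\varrho\|^2}{\gamma_2^2\,d}\,\|\Xi\|^2\lesssim\Lambda^{-5/2},
\]
which is below $\sigma_0^2$ for large $p$. By adding suitable independent Gaussian noise, the machine obtains exactly $M'\Xi+\sigma_0U$, where $U$ is standard Gaussian and independent of all earlier steps. The same works for $M'^\top$.

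\paragraph{The covariates.}
Let $V=M'^\top M'$, so that $\|V\|\le1/4$. Consider
\[
\psi(z)=\Big(1-\frac{\sigma_0^2}4-\frac z8-\sigma_0^2\sum_{i=0}^{2J-1}z^i\Big)^{1/2}=\sum_{i\ge0}\psi_iz^i .
\]
For $|z|\le1$ the expression under the root is within $1/2$ of one. Cauchy's estimate gives $|\psi_i|\le2$.

We describe one observation; all $n$ are processed together as columns. Let $\xi$ and $x^{\rm d}$ be independent standard Gaussian vectors. With $2J+1$ noisy multiplications, compute $\eta_J=\psi_J\xi$ and
\begin{align*}
\eta_i&=\psi_i\xi+M'^\top(M'\eta_{i+1}+\sigma_0\zeta_i)+\sigma_0\zeta_i',\qquad i=J-1,\dots,0,\\
x^{\rm s}&=-\tfrac12(M'^\top x^{\rm d}+\sigma_0\zeta)+\eta_0 .
\end{align*}
Here $\zeta_i,\zeta_i',\zeta$ are the standard Gaussian errors of the multiplications. All these vectors have covariance of bounded norm. By Lemma \ref{lem:standard}(iii), the requirement $\|\Xi\|^2\le Cn$ holds at every step on every machine with probability $1-o(1)$.

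The covariance of $\eta_0$ is
\[
\Big(\sum_{i=0}^J\psi_iV^i\Big)^2+\sigma_0^2\sum_{i=0}^{2J-1}V^i=\Big(1-\frac{\sigma_0^2}4\Big)I-2M^\top M+O(4^{-J}),
\]
with the error measured in operator norm. So $(x^{\rm d},x^{\rm s})$ is centered Gaussian with covariance $\Sigma+O(4^{-J})$. The relative entropy between $N$ such vectors and $N$ draws from $N(0,\Sigma)$ is $O(Np\,16^{-J})=o(1)$.

\paragraph{The responses.}
The vector $\theta^*$ depends on the weights only through $h_1=W_1s_0$. The last copy gives an unbiased Gaussian estimate of $\theta^*$. Multiply it by the simulated design matrix, whose squared norm is at most $Cn$ on every machine with probability $1-o(1)$. The error has known covariance, of norm at most
\[
C\alpha^2KJ'(L+1)\gamma_1^{-2}\,n\lesssim\Lambda^{-3/2}.
\]
Adding independent noise makes this covariance the identity. The responses then have exactly the conditional law in \eqref{eq:model}. By Pinsker's inequality, the simulated data of all machines are within $o(1)$ in total variation of genuine data.

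\paragraph{Conclusion.}
Suppose that a $(T,B)$-protocol has error at most $r$ with probability at least $3/4$ throughout the model. Run it on the simulated data, and set
\[
\widetilde s_l=\frac1{\alpha\epsilon^T\sqrt d}\sum_i\varrho_i\widetilde\theta^{\rm s}_{L,l,i}.
\]
This is a $(T,B)$-protocol for the network problem. By \eqref{eq:readout}, $\|\widetilde s-s_L\|\le r\|\varrho\|/(\alpha\epsilon^T\sqrt d)$ with probability at least $3/4-o(1)$. Theorem \ref{thm:network} forces
\[
r\ge\frac{\alpha\epsilon^T\sqrt d}{16\|\varrho\|}\gtrsim\frac{r_0\,\delta^T}{\Lambda^{13T+9}}.
\]
For large $p$ this exceeds $r_0\delta^T/\Lambda^{13(T+1)}$. \qed

\subsection{Proof of Corollary \ref{cor:rounds}}

Let $m_\lambda=\min\{m,N\lambda^2\}$, so that $r_0=\sqrt{m_\lambda\,p/N}$. For large $p$, Theorems \ref{thm:upper} and \ref{thm:lower} give
\[
\frac{\log m_\lambda-27\log\log p}{\log(\delta^{-2})+26\log\log p}\le T^*\le\max\Big\{1,\Big\lceil\frac{\log m_\lambda}{\log((C\bar\delta)^{-2})}\Big\rceil\Big\}.
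\]
In (a), $\delta^2=\bar\delta^2=p/n$ and $\log\log p\le\log(n/p)$. Together with $T^*\ge1$, this proves the claim. In (b), $m_\lambda=m$, and both $\delta^{-2}$ and $\bar\delta^{-2}$ equal $p^{a+(b+\beta-1)_++o(1)}$. Both fractions then converge to the stated ratio. \qed

\section{Technical lemmas}\label{app:tech}

The first lemma lists standard results. The coupling in (i) is due to \citet{Tal96}. See \citet{Ver18} for (iii) and \citet{Tro12} for (iv).

\begin{lem}\label{lem:standard}
Let $G_0$ be a standard Gaussian vector.
\begin{itemize}
\item[(i)] The marginals $\mu_l$ of a law $\mu$ on disjoint blocks of coordinates satisfy $\sum_l\KL(\mu_l)\le\KL(\mu)$. There is a coupling of $G\sim\mu$ and $G_0$ with $\E\|G-G_0\|^2\le2\KL(\mu)$.
\item[(ii)] For smooth $\Gamma$, $\mathrm{Var}\,\Gamma(G_0)\le\E\|\nabla\Gamma(G_0)\|^2$.
\item[(iii)] The second moment matrix of $n\ge p$ independent $N(0,\Sigma)$ vectors in $\R^p$ is within $C\|\Sigma\|\sqrt{p/n}$ of $\Sigma$ in operator norm, with probability at least $1-2e^{-p}$. A $d\times d$ standard Gaussian matrix has norm at most $3\sqrt d$ with probability at least $1-2e^{-cd}$.
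\item[(iv)] Let $X_i$ be independent centered $p\times p$ matrices with $\|X_i\|\le U$. If $\sum_i\E X_iX_i^\top$ and $\sum_i\E X_i^\top X_i$ have norm at most $V$, then $\P(\|\sum_iX_i\|\ge x)\le2p\exp\{-x^2/(2V+2Ux/3)\}$.
\end{itemize}
\end{lem}

The second lemma controls a characteristic function in a random direction. The weight $\rho_0$ removes a term of order $d^{-1/2}$ and leaves an error of order $1/d$. This is what allows Theorem \ref{thm:network} to reach the threshold $mB\approx d^2$.

\begin{lem}\label{lem:cf}
Let $0<\gamma\le1/2$, and let $\rho_0,\rho$ be as in \eqref{eq:rho}.
\begin{itemize}
\item[(a)] For $G_0\sim N(0,I_d)$, we have $1\le\E\rho(G_0)\le1+Ce^{-1/(12\gamma^2)}$.
\item[(b)] Let $\mu$ be a law on $\R^d$ with $\KL(\mu)<\infty$. Put $\Phi(v)=e^{\gamma^2/2}\int e^{\ii\gamma\langle v,x\rangle}\mu(dx)$ and $\bar\Phi=\int\rho\,d\mu$. If $v$ has a spread law, then
\[
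\E\big(|\Phi(v)|-\bar\Phi\big)_+\le C\gamma^2(1+\KL(\mu))/d .
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $U=\|G_0\|^2/d$. We have $\E\rho_0(G_0)=1$ and
\[
0\le\rho(G_0)-\rho_0(G_0)\le\gamma^2U\,1\{\gamma^2U>2/3\}\le Ce^{U/4}e^{-1/(12\gamma^2)} .
\]
Jensen's inequality gives $\E e^{U/4}\le\sqrt2$.

(b) Since $\bar\Phi\ge\max\{2/3,|\int\rho_0\,d\mu|\}$,
\begin{equation}\label{eq:split}
|\Phi|-\bar\Phi\le(\mathrm{Im}\,\Phi)^2+\Big|\mathrm{Re}\,\Phi-\int\rho_0\,d\mu\Big| .
\end{equation}
The matrix $vv^\top-I/d$ has zero diagonal. Apply the spread property to linear and quadratic forms, and use the Cauchy--Schwarz inequality. For every function $\psi$ of $v$ with $\E\psi^2\le1$, this gives
\begin{equation}\label{eq:bessel}
\|\E[\psi v]\|\le\sqrt{2/d},\qquad\|\E[\psi\,(vv^\top-I/d)]\|_F\le2/d .
\end{equation}
Couple $G\sim\mu$ and $G_0$ as in Lemma \ref{lem:standard}(i). Below, $\E_v$ averages over $v$ only.

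We first treat the imaginary part. If $\E\psi^2\le1$, the function $x\mapsto\E_v[\psi\sin(\gamma\langle v,x\rangle)]$ is odd, and it is $\gamma\sqrt{2/d}$-Lipschitz by \eqref{eq:bessel}. Its mean under $\mu$ is therefore at most $2\gamma\sqrt{\KL(\mu)/d}$. Taking the supremum over $\psi$ gives
\[
\E(\mathrm{Im}\,\Phi)^2\le C\gamma^2\KL(\mu)/d .
\]

For the real part, let $\psi(v)$ be the sign of $\mathrm{Re}\,\Phi(v)-\int\rho_0\,d\mu$, and define
\[
\Gamma_1(x)=\E_v\big[\psi\,\big(e^{\gamma^2/2}\cos(\gamma\langle v,x\rangle)-1\big)\big],\qquad\Gamma(x)=\Gamma_1(x)+(1-\rho_0(x))\,\E\psi .
\]
The last term of \eqref{eq:split} has expectation $\E\Gamma(G)$. Both functions are even and have mean zero under the standard Gaussian law. Also, $|\Gamma_1|\le3$, and $\Gamma_1$ is $Cd^{-1/2}$-Lipschitz by \eqref{eq:bessel}. Lemma \ref{lem:standard}(ii) gives $\E\Gamma_1(G_0)^2\le C/d$. Differentiating twice,
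\[
\nabla^2\Gamma(x)=-\gamma^2e^{\gamma^2/2}\,\E_v\big[\psi\cos(\gamma\langle v,x\rangle)\,(vv^\top-I/d)\big]-\frac{\gamma^2}d\,\Gamma_1(x)\,I .
\]
By \eqref{eq:bessel}, it follows that
\[
\sup_x\|\nabla^2\Gamma(x)\|\le C\gamma^2/d,\qquad\E\|\nabla^2\Gamma(G_0)\|_F^2\le C\gamma^4/d^2 .
\]
The gradient $\nabla\Gamma$ is odd, so Lemma \ref{lem:standard}(ii), applied to each coordinate, gives $\E\|\nabla\Gamma(G_0)\|^2\le C\gamma^4/d^2$. Taylor's formula around $G_0$ now yields
\[
\E\Gamma(G)\le\frac{C\gamma^2}d\Big(\sqrt{\KL(\mu)}+\KL(\mu)\Big).
\]
Substituting the two bounds into \eqref{eq:split} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arjevani and Shamir(2015)]{AS15}
Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. \emph{Advances in Neural Information Processing Systems} 28.

\bibitem[Bar-Yossef et~al.(2004)]{BJKS04}
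Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{J. Comput. System Sci.} 68, 702--732.

\bibitem[Bobkov et~al.(2017)]{BCG17}
Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2017). Second-order concentration on the sphere. \emph{Commun. Contemp. Math.} 19.

\bibitem[Braverman et~al.(2016)]{BGMNW16}
Braverman, M., Garg, A.,Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}. arXiv:1506.07216.

\bibitem[Cai and Low(2011)]{CL11}
Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

\bibitem[Cottle et~al.(1992)]{CPS92}
Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992). \emph{The Linear Complementarity Problem}. Academic Press.

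\bibitem[Dagan and Shamir(2018)]{DS18}
Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. \emph{COLT}. arXiv:1803.01420.

\bibitem[Fan et~al.(2023)]{FGW23}
Fan, J., Guo, Y. and Wang, K. (2023). Communication-efficient accurate statistical estimation. \emph{J. Amer. Statist. Assoc.} 118, 1000--1010. arXiv:1906.04870.

\bibitem[Islamov et~al.(2021)]{IQR21}
Islamov, R., Qian, X. and Richt\'arik, P. (2021). Distributed second order methods with fast rates and compressed communication. \emph{ICML}.

\bibitem[Jain et~al.(2018)]{JKKNS18}
Jain, P., Kakade, S. M., Kidambi, R., Netrapalli, P. and Sidford, A. (2018). Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. \emph{J. Mach. Learn. Res.} 18(223), 1--42.

\bibitem[Jordan et~al.(2019)]{JLY19}
Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114, 668--681.

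\bibitem[Micciancio and Regev(2007)]{MR07}
Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} 37, 267--302.

\bibitem[Nisan and Wigderson(1993)]{NW93}
Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22, 211--219.

\bibitem[Shamir et~al.(2014)]{SSZ14}
Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}. arXiv:1312.7853.

\bibitem[Talagrand(1996)]{Tal96}
Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.

\bibitem[Tropp(2012)]{Tro12}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem[Vershynin(2018)]{Ver18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

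\bibitem[Wang et~al.(2017)]{WKSZ17}
Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. \emph{ICML}. arXiv:1605.07991.

\bibitem[Woodworth et~al.(2021)]{WBSS21}
Woodworth, B., Bullins, B., Shamir, O. and Srebro, N. (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}.

\bibitem[Zhang et~al.(2013a)]{ZDJW13}
Zhang, Y., Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2013a). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. \emph{Advances in Neural Information Processing Systems} 26.

\bibitem[Zhang et~al.(2013b)]{ZDW13}
Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013b). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14, 3321--3363.

\end{thebibliography}
\end{document}
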